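\documentclass[reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathrsfs}
\usepackage{cleveref}

\newcommand{\bA}{{\ensuremath{\mathscr{A}}}}
\newcommand{\cA}{{\ensuremath{\mathcal{A}}}}
\newcommand{\bL}{{\ensuremath{\mathcal{L}}}}
\newcommand{\dL}{{\ensuremath{\mathscr{L}}}}
\newcommand{\cG}{{\ensuremath{\mathcal{G}}}}
\newcommand{\cK}{{\ensuremath{\mathcal{K}}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{On barrier policies and the price of reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider singular control of a storage process reflected at the origin. Withdrawals earn a bounded, continuous, non-decreasing marginal yield $\eta\geq 0$, and each unit supplied by the reflection costs $\kappa\geq\eta(0)$. Jonsson found that, with Brownian inflow and free reflection, a concave yield can make a policy with three thresholds optimal. We determine which yield structures exclude such anomalies. Apart from the degenerate cases $\eta\equiv0$ and $\eta\equiv\kappa$, a single barrier is optimal for every integrable L\'evy inflow and every discount rate if and only if $\eta$ is log-concave and $\kappa\geq\sup\eta$. These conditions remain sufficient under any Lipschitz, concave, non-increasing drift. We also show how badly barriers can fail when reflection is underpriced. For Brownian inflow with positive drift and any $\kappa<1$, there is an explicit and sharp level $\ell$ such that every arrangement of bands in a compact part of $(0,\ell)$, finite or infinite, is optimal for some concave yield bounded by $1$.
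\end{abstract}
\maketitle

\section{Introduction}
This paper determines when a reservoir with a reflecting floor can be run optimally with one threshold, whatever the law of its inflow. The water level is
\begin{align}\label{eq: X}
X_t=x+\int_0^t\mu(X_s)\,ds+Z_t-\xi_t+\dL_t,\quad t\geq0,
\end{align}
where $Z$ is a L\'evy process with finite mean, $\xi$ is the cumulative withdrawal, and $\dL$ is the least push that keeps $X$ non-negative. The drift $\mu$ is Lipschitz, concave and non-increasing. It may be constant, or it may describe seepage that grows with the level. A unit withdrawn at level $y$ earns $\eta(y)$, where $\eta$ is bounded, continuous and non-decreasing. A unit supplied by $\dL$ costs $\kappa$. Payments are discounted at rate $r>0$.

The natural guess is that one should withdraw everything above some barrier $b$ and nothing below it. Following a conjecture of Liu et al \cite{LLS03}, Jonsson \cite{Jon23} showed, with a partly numerical argument, that this guess can fail in the groundwater model of Zeitouni \cite{Zei04}. There the inflow is Brownian, $\eta(x)=(1-1/x)^+$ and $\kappa=0$. For some parameters the optimal action region is $[b,\theta]\cup[\lambda,\infty)$, and smooth fit breaks down at $\theta$. Jonsson observed that the anomaly survives a small cost of reflection and disappears if the floor is removed. Two questions remain. Which yield structures $(\eta,\kappa)$ rule the anomaly out? And when it is not ruled out, how complicated can the optimal policy be?

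\Cref{theorem1} answers the first question. Two degenerate cases aside, a barrier is optimal in every model of the form \eqref{eq: X}, at every discount rate, if and only if
\begin{align}\label{eq: condition}
\eta\text{ is log-concave}\quad\text{and}\quad\kappa\geq\sup\eta .
\end{align}
The second condition says that water supplied at the floor can never be resold at a profit. For concave yields, then, the anomaly is caused by the underpricing of reflection. The inflow may jump in both directions, with any integrable jump distribution, and $\eta$ need not be differentiable.

\Cref{theorem2} answers the second question in the Brownian model of \cite{Jon23}, with concave yields bounded by $1$. If the drift is positive and $\kappa<1$, then concavity places no restriction on the arrangement of bands below an explicit level $\ell$. There may be any number of them, or infinitely many, and smooth fit may fail at any prescribed set of repelling boundaries. If the lowest barrier is at or above $\ell$, on the other hand, it is the only one.

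The practical interest of \eqref{eq: condition} is that it involves prices alone, so it can be checked without estimating the inflow. The methodological interest is that its proof needs no smooth fit, scale function or Wiener--Hopf factorisation. It rests on a coupling under which every record time of a fuller reservoir is also a record time of an emptier one.

\Cref{sect: problem} states the problem and the results, and \Cref{sect: verification} contains a verification lemma. \Cref{sect: barrier} solves a discrete-time version of the problem. We prove \Cref{theorem1} in \Cref{sect: proof1} and \Cref{theorem2} in \Cref{sect: proof2}. \Cref{sect: discussion} discusses what the results say about the anomaly.

\section{Problem formulation and statement of results}\label{sect: problem}

\subsection{Problem formulation}
Let $Z$ be a L\'evy process, with $Z_0=0$ and $\E|Z_1|<\infty$, relative to a filtration satisfying the usual conditions. Let $\mu\colon[0,\infty)\to\R$ be concave and non-increasing, with Lipschitz constant $c_\mu$. By the \emph{Brownian model} we mean the case in which $\mu$ is constant and $Z=\sigma W$, where $\sigma>0$ and $W$ is a standard Brownian motion.

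A \emph{policy} is an adapted, right-continuous, non-decreasing process $\xi$ with $\xi_{0-}=0$. It determines $X\geq0$ and $\dL$ through \eqref{eq: X} and the requirement that $d\dL$ be carried by $\{t\colon X_t=0\}$. We put $X_{0-}=x$ and require $\Delta\xi_t\leq(X_{t-}+\Delta Z_t)^+$, so that a lump withdrawal never exceeds the available content. The class $\bA$ of \emph{admissible} policies consists of those with $\E\int_{[0,\infty)}e^{-rt}d(\xi_t+\dL_t)<\infty$. With $\xi^c$ the continuous part of $\xi$, write
\[
\int e^{-rt}\eta(X_t)\circ d\xi_t:=\int e^{-rt}\eta(X_t)\,d\xi^c_t+\sum_t e^{-rt}\int_{X_t}^{X_t+\Delta\xi_t}\eta(y)\,dy .
\]
The value of $\xi\in\bA$ and the value function are
\[
V_\xi(x)=\E\Bigl(\int_{[0,\infty)}e^{-rt}\eta(X_t)\circ d\xi_t-\kappa\int_{[0,\infty)}e^{-rt}d\dL_t\Bigr),\qquad V(x)=\sup_{\xi\in\bA}V_\xi(x).
\]

\begin{assumption}\label{assumption1}
The function $\eta\colon[0,\infty)\to[0,1]$ is continuous and non-decreasing, $\kappa\geq\eta(0)$, and neither $\eta\equiv0$ nor $\eta\equiv\kappa$.
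\end{assumption}

This assumption is in force throughout. (If $\kappa<\eta(0)$, pushing against the floor earns an infinite profit.) We write $\bar\eta=\sup\eta$. We call $\eta$ \emph{log-concave} if $\log\eta$ is concave on $\{\eta>0\}$. We call $\eta$ a \emph{concave yield} if, for some $x^\ast>0$, it vanishes on $[0,x^\ast]$ and is positive and concave on $(x^\ast,\infty)$. Concave yields are the ones studied in \cite{Jon23}, and they are log-concave.

Barrier policies are defined through the two-sided Skorokhod map; see \cite{KLRS07} for the following facts. For $b>0$ and a c\`adl\`ag path $N$, there is a unique decomposition $\Gamma_bN=N-\xi+\dL\in[0,b]$ in which $\xi$ and $\dL$ are non-decreasing, $d\xi$ is carried by $\{\Gamma_bN=b\}$, and $d\dL$ is carried by $\{\Gamma_bN=0\}$. The map $\Gamma_b$ is Lipschitz in the supremum norm on each $[0,T]$, with a constant independent of $T$ and, by scaling, of $b$. Put $\Gamma_0N=0$. For each $b\geq0$, Picard iteration gives a unique solution of
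\begin{align}\label{eq: barrier}
X=\Gamma_bN,\qquad N_t=x+\int_0^t\mu(X_s)\,ds+Z_t .
\end{align}
The \emph{barrier policy} $\xi^{(b)}$ is the positive variation of $N-X$, and its reflection process is the negative variation. For $b=0$, this defines a policy only when $Z$ has bounded variation.

\subsection{Prior results}
For a constant yield and priced reflection, barriers are known to be optimal for a large class of diffusions \cite{SLG84} and, by a theorem of Noba \cite{Nob21}, for L\'evy processes with two-sided jumps. For state-dependent yields, the available conditions tie $\eta$ to the dynamics. Ferrari \cite{Fer19} treats reflected diffusions under a hypothesis which, in the Brownian model, allows
\begin{align}\label{eq: Ferrari}
\tfrac{\sigma^2}{2}\eta''+\mu\eta'-r\eta
\end{align}
at most one change of sign; see also \cite{Alv00,JJZ08}. Mordecki, Muler and Oli\'u \cite{MMO26} allow state-dependent control costs for unreflected L\'evy processes with exponential moments, under a monotonicity condition involving a Wiener--Hopf factor. Saarinen \cite{Saa26} gives necessary and sufficient conditions for a barrier to be optimal for a given diffusion, with constant yield and without a reflecting floor.

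Log-concavity is familiar from optimal stopping. Lin and Yao \cite{LY19} show that increasing, log-concave, right-continuous rewards lead to threshold rules for random walks and L\'evy processes on the whole line. Hsiau, Lin and Yao \cite{HLY14} prove a converse. The idea of dividing a stopping value by the reward comes from these papers, and that of observing a chain at its record times comes from Christensen and Irle \cite{CI17}. We also use the link between reflected control and absorbed stopping \cite{KS85,Nob21}, and Loeffen's device \cite{Loe08} of comparing the best barrier with higher ones. What is new here is the treatment of the floor and of the state-dependent drift, and the exact role of $\kappa$.

\subsection{The main results}
We say that \emph{a barrier is optimal} if there is a $b\in[0,\infty)$ such that $\xi^{(b)}$ is admissible and $V_{\xi^{(b)}}(x)=V(x)$ for all $x\geq0$.

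\begin{theorem}\label{theorem1}
Under \Cref{assumption1}, the following are equivalent.
\begin{itemize}
\item[(a)] $\eta$ is log-concave and $\kappa\geq\bar\eta$.
\item[(b)] A barrier is optimal for every $r>0$, every L\'evy process $Z$ with finite mean, and every Lipschitz, concave, non-increasing $\mu$.
\item[(c)] A barrier is optimal for every $r>0$ whenever $\mu\equiv0$ and $Z$ is either the pure drift $Z_t=t$ or a compound Poisson process with two jump sizes.
\end{itemize}
\end{theorem}

The second result concerns the Brownian model. Let
\[
\gamma_\pm=\frac{-\mu\pm\sqrt{\mu^2+2r\sigma^2}}{\sigma^2},\qquad\psi(x)=e^{\gamma_+x}-e^{\gamma_-x}.
\]
If $\mu>0$, the increasing function $\psi$ has its inflection point at
\[
x_0=\frac{2\log(-\gamma_-/\gamma_+)}{\gamma_+-\gamma_-}>0 .
\]
For $\mu>0$ and $\kappa<1$, define $\ell\in(0,x_0]$ by
\begin{align}\label{eq: ell}
\psi(x_0-\ell)=\kappa\,\psi(x_0).
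\end{align}
In all other cases put $\ell=0$. A point $\theta$ is a \emph{repelling boundary} of a set $\cA$ if $\cA\cap(\theta-\delta,\theta+\delta)=(\theta-\delta,\theta]$ for some $\delta>0$.

\begin{theorem}\label{theorem2}
Consider the Brownian model, with $\mu$, $\sigma$, $r$ and $\kappa\geq0$ fixed.
\begin{itemize}
\item[(i)] For every concave yield there is a $b>0$ such that $V'>\eta$ on $(0,b)$, $V'(b-)=\eta(b)$, and $\xi^{(b)}$ is optimal from every $x\leq b$. If $b\geq\ell$, then $\xi^{(b)}$ is optimal from every $x\geq0$.
\item[(ii)] Suppose that $\mu>0$ and $\kappa<1$. Let $\cA\subset(0,\infty)$ be the closure in $\R$ of an open set, and suppose that $\cA\supset[c,\infty)$ for some $c<\ell$. Let $\Theta$ be any set of repelling boundaries of $\cA$. Then there is a concave yield, of class $C^\infty$ on $(x^\ast,\infty)$, for which $V\in C^1$ and
\[
\{x>0\colon V'(x)=\eta(x)\}=\cA .
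\]
An optimal policy exists from every $x$. Every optimal policy exerts no control in $(0,\infty)\setminus\cA$ and spends zero time in the interior of $\cA$. At a repelling boundary $\theta$, the function $V''$ jumps if $\theta\in\Theta$ and is continuous otherwise.
\end{itemize}
\end{theorem}

Part (ii) allows any finite number of bands. It also allows the boundary of $\cA$ to contain a Cantor set of positive measure: take such a set and fill the gaps of every second generation. By part (i), part (ii) becomes false if $\ell$ is replaced by a larger number. Part (i) also shows that concave yields produce no anomaly when $\mu\leq0$.

\section{The verification lemma}\label{sect: verification}
Let $\sigma^2$ and $\Pi$ be the Gaussian coefficient and the L\'evy measure of $Z$. Define
\begin{align*}
\cG f(x)&=(\E Z_1)f'(x)+\tfrac{\sigma^2}{2}f''(x)+\int\bigl(f(x+z)-f(x)-zf'(x)\bigr)\Pi(dz),\\
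\bL f(x)&=\cG f(x)+\mu(x)f'(x)-rf(x).
\end{align*}
Since $\int(|z|\wedge z^2)\,\Pi(dz)<\infty$, we have $\|\cG f\|_\infty\leq C(\|f'\|_\infty+\|f''\|_\infty)$. Since $\mu\leq\mu(0)$, every policy satisfies
\begin{align}\label{eq: Zbar}
X_t\leq x+\bar Z_t,\qquad\text{where}\quad\bar Z_t:=|\mu(0)|\,t+2\sup_{s\leq t}|Z_s| .
\end{align}
Moreover, $\E\bar Z_t\leq C(1+t)$.

Let $f\in C^2(\R)$ have bounded first and second derivatives. Apply It\^o's formula, splitting each jump of $X$ into the jump of $Z$ followed by a jump of $\xi$ or $\dL$. This gives
\begin{align}
e^{-rT}f(X_T)=f(x)&+\int_0^Te^{-rt}\bL f(X_t)\,dt-\int_{[0,T]}e^{-rt}f'(X_t)\circ d\xi_t\notag\\
&+f'(0)\int_0^Te^{-rt}d\dL^c_t+\sum_{t\leq T}e^{-rt}\int_{-\Delta\dL_t}^0f'(y)\,dy+M_T,\label{eq: Ito}
\end{align}
where $M$ is a martingale with $M_0=0$. In the Brownian model $\dL$ is continuous, and \eqref{eq: Ito} holds for every $f\in C^1[0,\infty)$ with a locally Lipschitz derivative, by the It\^o--Meyer and occupation time formulas \cite[Chapter IV]{Pro05}. In that case $M$ is a local martingale, and a martingale if $f'(X)$ is bounded.

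\begin{lemma}\label{lemma: ver}
Let $f$ be of either of these two kinds, and let $\delta\geq0$. Suppose that $f'\geq\eta$ and $\bL f\leq\delta$ a.e.\ on $[0,\infty)$, and that $f'\leq\kappa$ on $(-\infty,0]$. (In the Brownian model, $f'(0)\leq\kappa$ suffices.) Then $V\leq f+\delta/r$.
\end{lemma}

\begin{proof}
Let $\xi\in\bA$, and let $T_n\uparrow\infty$ be bounded stopping times that localise $M$. Since $f(X)\geq f(0)$, formula \eqref{eq: Ito} bounds the expected net yield up to $T_n$ by $f(x)+\delta/r-f(0)\,\E e^{-rT_n}$. Let $n\to\infty$.
\end{proof}

Formula \eqref{eq: Ito} also shows that $\xi^{(b)}\in\bA$ for $b>0$. Taking $f'=0$ on $(-\infty,0]$ and $f'=1$ on $[b,\infty)$ bounds $\E\int e^{-rt}d\xi^{(b)}_t$, and then \eqref{eq: X} bounds $\E\int e^{-rt}d\dL_t$. If $Z$ has bounded variation, then $\xi^{(0)}\in\bA$, because the positive and negative variations of $\mu(0)t+Z_t$ are integrable subordinators.

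\section{Finding the best barrier policy in discrete time}\label{sect: barrier}
Let $Y_1,Y_2,\dots$ be independent, identically distributed and integrable, and let $\rho\in(0,1)$. Let $g\colon[0,\infty)\to\R$ be concave, with right derivative $g'\in[\frac12,1]$. Extend $\eta$ to $\R$ by
\[
\eta(x):=\kappa\quad\text{for }x<0,
\]
and put $H(x)=\int_0^x\eta(y)\,dy$ and $\pi_b(x)=\min(x^+,b)$.

Under a barrier at $b\geq0$, the level before regulation follows the recursion $S_0=x\in\R$, $S_{n+1}=g(\pi_b(S_n))+Y_{n+1}$. The value of this policy is
\begin{align}\label{eq: vb}
v_b(x)=\E\sum_{n\geq0}\rho^n\bigl(H(S_n)-H(\pi_b(S_n))\bigr).
\end{align}
With $Pf(y)=\rho\,\E f(g(y)+Y_1)$ for $y\geq0$, the Markov property gives
\begin{align}\label{eq: rec}
v_b(x)=H(x)-H(\pi_b(x))+Pv_b(\pi_b(x)).
\end{align}

To differentiate $v_b$, we use the unregulated chain $R_0=x\geq0$, $R_{n+1}=g(R_n)+Y_{n+1}$, run until $\zeta=\inf\{n\colon R_n<0\}$. For $n\leq\zeta$, put $D_n=\rho^n\prod_{k<n}g'(R_k)$. For a stopping time $\tau$ of the sequence $(Y_n)$, let
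\[
J(x,\tau)=\E\bigl(D_{\tau\wedge\zeta}\,\eta(R_{\tau\wedge\zeta})\bigr),
\]
the reward being $0$ if $\tau\wedge\zeta=\infty$. Let $\tau_b=\inf\{n<\zeta\colon R_n\geq b\}$, with $\inf\emptyset=\infty$.

\begin{lemma}\label{lemma: der}
The function $v_b$ is Lipschitz. Its right derivative is $u_b(x)=J(x,\tau_b)$ for $x\geq0$ and $u_b(x)=\kappa$ for $x<0$.
\end{lemma}

\begin{proof}
Each $S_n$ is a non-decreasing $1$-Lipschitz function of $x$. So the $n$th term in \eqref{eq: vb} has Lipschitz constant at most $\rho^n\max(1,\kappa)$, and we may differentiate from the right under the sum and the expectation. The right derivative of $\pi_b$ is $1$ on $[0,b)$ and $0$ elsewhere. That of $H-H\circ\pi_b$ is $0$ on $[0,b)$ and $\eta$ elsewhere. By the chain rule, the only term that contributes is the one at which $S_n$ is first outside $[0,b)$. For $x\geq0$ this is $n=\tau_b\wedge\zeta$, and $S=R$ up to that time.
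\end{proof}

Call $n<\zeta$ a \emph{record time} if $R_n\geq R_k$ for all $k\leq n$. Call $\tau$ a \emph{record rule} for $x$ if $\tau$ is a record time on $\{\tau<\zeta\}$. Let $U(x)$ be the supremum of $J(x,\tau)$ over all record rules for $x$. Both $\tau=0$ and $\tau_b$ are record rules, so
\begin{align}\label{eq: U dominates}
U\geq\eta\quad\text{and}\quad U\geq u_b\qquad\text{on }[0,\infty),\text{ for every }b\geq0 .
\end{align}
The next lemma is where the two conditions in \eqref{eq: condition} work together.

\begin{lemma}\label{lemma: coupling}
If \eqref{eq: condition} holds, then $U/\eta$ is non-increasing on $\{x\geq0\colon\eta(x)>0\}$.
\end{lemma}

\begin{proof}
Let $0\leq x<y$ and $\eta(x)>0$. Run $R$ from $x$ and $\tilde R$ from $y$ with the same $Y_n$. Since $g$ is increasing and $1$-Lipschitz, we have $\zeta\leq\tilde\zeta$, and $\tilde R_n-R_n$ is non-negative and non-increasing for $n\leq\zeta$. Since $g$ is concave, $\tilde D_n\leq D_n$ for $n\leq\zeta$. If $n<\zeta$ is a record time of $\tilde R$, then
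\begin{align}\label{eq: records}
R_n-R_k\geq\tilde R_n-\tilde R_k\geq0\quad\text{for all }k\leq n .
\end{align}
Hence every record rule $\tau$ for $y$ is a record rule for $x$.

We compare the rewards of such a rule along each path. On $\{\tau<\zeta\}$, log-concavity and \eqref{eq: records} with $k=0$ give
\[
\frac{\tilde D_\tau\,\eta(\tilde R_\tau)}{\eta(y)}\leq\frac{D_\tau\,\eta(x+\tilde R_\tau-y)}{\eta(x)}\leq\frac{D_\tau\,\eta(R_\tau)}{\eta(x)} .
\]
On $\{\zeta\leq\tau,\ \zeta<\infty\}$, the lower chain collects $\kappa D_\zeta$. The upper chain collects at most $\kappa\tilde D_\zeta\leq\kappa D_\zeta$, because $\eta\leq\kappa$ on $\R$ and $\tilde D$ is non-increasing. This inequality is preserved when we divide the two rewards by $\eta(y)$ and $\eta(x)\leq\eta(y)$, respectively. On the remaining event both rewards vanish. Thus $J(y,\tau)/\eta(y)\leq J(x,\tau)/\eta(x)\leq U(x)/\eta(x)$.
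\end{proof}

\begin{lemma}\label{lemma: discrete}
If \eqref{eq: condition} holds, there is a $b^\ast\in[0,\infty)$ such that $v=v_{b^\ast}$ satisfies
\[
\eta\leq v'\leq\kappa\ \text{ a.e.\ on }\R,\qquad Pv\leq v\ \text{ on }[0,\infty).
\]
\end{lemma}

\begin{proof}
Let $\mathcal S=\{x\geq0\colon U(x)=\eta(x)>0\}$. A rule with $\tau\geq1$ earns at most $\rho\bar\eta+\kappa\,\E\rho^\zeta$, and $\E\rho^\zeta\to0$ as $x\to\infty$. So $\mathcal S$ contains all large $x$. By \Cref{lemma: coupling}, $\mathcal S$ is $[b^\ast,\infty)$ or $(b^\ast,\infty)$ for some $b^\ast\geq0$.

Let $\nu$ be the first record time after $0$, with $\nu=\infty$ if there is none. Put
\[
\Lambda f(x)=\E\bigl(D_\nu f(R_\nu);\,\nu<\infty\bigr)+\kappa\,\E\bigl(D_\zeta;\,\nu=\infty,\ \zeta<\infty\bigr).
\]
This is a $\rho$-contraction on the bounded Borel functions. The successive records form a Markov chain, and $U$ is the value of a discounted stopping problem for that chain. Its Bellman equation is $U=\max(\eta,\Lambda U)$. Thus $U=\eta$ on $\mathcal S$ and $U=\Lambda U$ off $\mathcal S$. (Where $U=\eta=0$, use $\Lambda U\geq0$.) The first entrance to the half-line $\mathcal S$ is a record time, so its reward solves the same two equations. By contraction, that reward equals $U$.

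Each $R_n$ is strictly increasing in $x$. By Fubini's theorem, for a.e.\ $x$ the chain a.s.\ never equals $b^\ast$. Hence $U=u_{b^\ast}$ a.e. By \Cref{lemma: der} and \eqref{eq: U dominates}, we get $\eta\leq v'\leq\kappa$ and $v'\geq v_b'$ a.e., for every $b$.

For $0\leq y\leq b^\ast$ we have $Pv(y)=v(y)$, by \eqref{eq: rec}. Let $y>b^\ast$ and $d=v-v_y$. Then $d$ is non-decreasing, and it is constant on $(-\infty,0]$ and on $[y,\infty)$. By \eqref{eq: rec}, $d(0)=Pd(0)\geq\rho\,d(0)$, so $d\geq0$. Finally, $Pv_y(y)=v_y(y)$ gives
\[
Pv(y)-v(y)=Pd(y)-d(y)\leq(\rho-1)\,d(y)\leq0 .\qedhere
\]
\end{proof}

\section{Completing the proof of \Cref{theorem1}}\label{sect: proof1}
It is clear that (b) implies (c).

\subsection{Proof that (a) implies (b)}
For small $h>0$, apply \Cref{lemma: discrete} with
\[
\rho=e^{-rh},\qquad g(x)=x+h\mu(x),\qquad Y_n=Z_{nh}-Z_{(n-1)h}.
\]
Denote the resulting threshold and value by $b_h$ and $v^h$.

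\smallskip
\emph{Step 1: A generator inequality.}
Fix $\varepsilon>0$ and a smooth probability density $\varphi$ supported in $[0,\varepsilon]$. Put $w^h(x)=\int v^h(x+z)\varphi(z)\,dz$. The first three derivatives of $w^h$ are bounded uniformly in $h$. Let $x\geq0$. Integrate the inequality $Pv^h(x+z)\leq v^h(x+z)$ against $\varphi$, and use $|\mu(x+z)-\mu(x)|\leq c_\mu\varepsilon$. This gives
\[
\E\,w^h\bigl(x+h\mu(x)+Z_h\bigr)\leq e^{rh}w^h(x)+\kappa c_\mu\varepsilon h .
\]
Now apply Dynkin's formula to the L\'evy process $\mu(x)t+Z_t$. The functions $\cG w^h$ and $(w^h)'$ are Lipschitz uniformly in $h$, and $\E|Z_t|\to0$ as $t\to0$. Therefore, as $h\to0$,
\begin{align}\label{eq: approx gen}
\cG w^h(x)+\mu(x)(w^h)'(x)-\frac{e^{rh}-1}{h}\,w^h(x)\leq\kappa c_\mu\varepsilon+o(1).
\end{align}
In particular, $w^h(0)$ is bounded below as $h\to0$, and hence so is $v^h(0)$.

\smallskip
\emph{Step 2: Compactness.}
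Let $x\geq0$ and $[t]=h\lfloor t/h\rfloor$. In terms of the chain $S$ with barrier $b_h$, put
\[
X^h_t=\pi_{b_h}(S_{[t]/h}),\qquad\xi^h_t=\sum_{nh\leq t}(S_n-b_h)^+,\qquad Q^h_t=\xi^h_t-\sum_{nh\leq t}S_n^- .
\]
Then $X^h=\Gamma_{b_h}N^h$ and $Q^h=N^h-X^h$, where $N^h_t=x+\int_0^{[t]}\mu(X^h_s)\,ds+Z_{[t]}$. We can rewrite \eqref{eq: vb} as
\begin{align}\label{eq: split}
v^h(x)=\kappa\,\E\int_0^\infty re^{-rt}Q^h_t\,dt-\E\,C^h,
\end{align}
where
\[
C^h=\sum_{n\geq0}e^{-rnh}\int_{b_h}^{b_h+\Delta\xi^h_{nh}}(\kappa-\eta(y))\,dy\geq0 .
\]
As in \eqref{eq: Zbar}, we have $Q^h_t\leq x+\bar Z_t$, and $\xi^h_t=0$ unless $x+\bar Z_t>b_h$. Hence
\[
v^h(0)+H(x)\leq v^h(x)\leq\kappa\,\E\int_0^\infty re^{-rt}(x+\bar Z_t)\,\mathbf 1\{x+\bar Z_t>b_h\}\,dt .
\]
So $v^h(0)$ is bounded above. Also, $b_h$ stays bounded as $h\to0$. Otherwise the right side would tend to $0$ along a sequence, for every $x$, which is impossible because $v^h(0)$ is bounded below and $H(\infty)=\infty$. From now on, $h\to0$ along a sequence for which $b_h\to b\in[0,\infty)$ and $v^h\to v$ locally uniformly on $\R$.

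\smallskip
\emph{Step 3: $V\leq v$.}
Let $w(x)=\int v(x+z)\varphi(z)\,dz$. Then $w'\leq\kappa$ on $\R$, and $w'\geq\eta$ on $[0,\infty)$ because $\eta$ is non-decreasing there. The derivatives of $w^h$ converge boundedly to those of $w$, so \eqref{eq: approx gen} gives $\bL w\leq\kappa c_\mu\varepsilon$ on $[0,\infty)$. By \Cref{lemma: ver}, $V\leq w+\kappa c_\mu\varepsilon/r$. Let $\varepsilon\to0$.

\smallskip
\emph{Step 4: Convergence of the paths.}
Let $(X,N)$ solve \eqref{eq: barrier}, and put $Q=N-X$. Fix a sample path and $T>0$. We claim that
\begin{align}\label{eq: path}
e_h(T):=\sup_{t\leq T}|X^h_t-X_{[t]}|\to0,\qquad\sup_{t\leq T}|Q^h_t-Q_{[t]}|\to0 .
\end{align}
First, $\Gamma_b(N_{[\cdot]})-(\Gamma_bN)_{[\cdot]}\to0$ uniformly on $[0,T]$. Indeed, for a step function with finitely many jumps this difference vanishes once $h$ is small. Such functions are uniformly dense among c\`adl\`ag paths, and $\Gamma_b$ is Lipschitz. Second, $|\Gamma_{b_h}(N_{[\cdot]})-\Gamma_b(N_{[\cdot]})|\leq|b_h-b|$. This follows by induction over the grid from $|\pi_b(y)-\pi_{b'}(y')|\leq\max(|y-y'|,|b-b'|)$. Third, uniformly in $t\leq T$,
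\[
\sup_{s\leq t}|N^h_s-N_{[s]}|\leq c_\mu\int_0^te_h(s)\,ds+o(1).
\]
Together these give $e_h(t)\leq o(1)+C\int_0^te_h(s)\,ds$, and Gronwall's lemma proves \eqref{eq: path}.

\smallskip
\emph{Step 5: $v\leq V_{\xi^{(b)}}$.}
Since $b_h$ is bounded, $|Q^h_t|\leq x+\bar Z_t+C(1+t)$. By \eqref{eq: path} and dominated convergence, the first term in \eqref{eq: split} tends to $\kappa\,\E\int_0^\infty re^{-rt}Q_t\,dt$. In particular, $\E\,C^h$ has a finite limit.

Let $\xi$ be the positive variation of $Q$. (If $b=0$, we do not yet know that it is finite.) We draw two consequences from \eqref{eq: path}.
\begin{itemize}
\item[(1)] We have $Q^h_t\to Q_t$ at continuity points of $Q$. By lower semicontinuity of the positive variation, $\liminf\int_Ie^{-rt}d\xi^h_t\geq\int_Ie^{-rt}d\xi_t$ for every bounded open interval $I\subset(0,\infty)$.
\item[(2)] For each $t\geq0$, the jump of $\xi^h$ at the first grid point in $[t,\infty)$ converges to $(X_{t-}+\Delta Z_t-b)^+=(\Delta Q_t)^+$.
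\end{itemize}
Fix $\delta>0$, and let $F$ be the finite set consisting of $0$ and the times $t<T$ with $|\Delta Z_t|>\delta$. For small $h$, every grid step in $[0,T)$ that contains no point of $F$ has $\Delta\xi^h\leq2\delta$. Since $\kappa-\eta$ is non-negative and non-increasing on $[0,\infty)$, facts (1) and (2) give
\begin{align*}
\liminf C^h\geq{}&\sum_{t\in F}e^{-rt}\int_b^{b+(\Delta Q_t)^+}(\kappa-\eta(y))\,dy\\
&+\bigl(\kappa-\eta(b+2\delta)\bigr)\int_{(0,T)\setminus F}e^{-rt}d\xi_t .
\end{align*}
The left side is a.s.\ finite, by Fatou's lemma. Also $\kappa>\eta(0)$, because $\eta\leq\kappa$ and $\eta\not\equiv\kappa$. So if $b=0$, a small $\delta$ shows that $\xi$ is finite, which means that $Z$ has bounded variation. In all cases, therefore, $\xi=\xi^{(b)}\in\bA$.

Letting $\delta\to0$ and $T\to\infty$, we obtain $\liminf C^h\geq\int_{[0,\infty)}e^{-rt}(\kappa-\eta)(X_t)\circ d\xi_t$. By \eqref{eq: split}, Fatou's lemma and $Q=\xi-\dL$,
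\[
v(x)\leq\kappa\,\E\int_0^\infty re^{-rt}Q_t\,dt-\E\int_{[0,\infty)}e^{-rt}(\kappa-\eta)(X_t)\circ d\xi_t=V_{\xi^{(b)}}(x).
\]
The threshold $b$ does not depend on $x$. Together with Step 3, this proves (b).\qed

\begin{remark}
The function $w$ in Step 3 satisfies $w'\leq\kappa$ on all of $\R$. So the barrier stays optimal if water may also be bought at price $\kappa$ at positive levels. For constant $\eta$ and $\mu$, this is the optimality of double barriers in the dividend problem with capital injection \cite{Nob21}.
\end{remark}

\subsection{Proof that (c) implies (a)}
\emph{Log-concavity.}
Take $Z_t=t$. Then $V_{\xi^{(b)}}(x)$ equals $\eta(b)e^{-r(b-x)}/r$ for $x\leq b$, and $\eta(b)/r+\int_b^x\eta$ for $x\geq b$. Let $B(r)$ be the set of maximisers of $e^{-ry}\eta(y)$ over $y\geq0$. These sets are compact and non-empty, $r\mapsto B(r)$ has a closed graph, and $\max B(r')\leq\min B(r)$ for $r'>r$.

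Let $b(r)$ be an optimal barrier. Optimality from $0$ gives $b(r)\in B(r)$. Comparison with $\xi^{(x)}$ from the initial level $x$ gives
\begin{align}\label{eq: det}
\eta(x)-\eta(b(r))\leq r\int_{b(r)}^x\eta(y)\,dy,\qquad x\geq b(r).
\end{align}
Let $x_1=\min B(r)$ and $x_2=\max B(r)$. As $r'\downarrow r$ we have $b(r')\to x_1$, so \eqref{eq: det} yields
\[
\eta(x_2)-\eta(x_1)\leq r\int_{x_1}^{x_2}\eta(y)\,dy\leq r\int_{x_1}^{x_2}\eta(x_1)e^{r(y-x_1)}dy=\eta(x_2)-\eta(x_1).
\]
Equality holds throughout, and hence $B(r)=[x_1,x_2]$.

Now let $x>0$ and $0<\eta(x)<\bar\eta$. Then $B(r)$ lies to the right of $x$ for small $r$, and to the left of $x$ for large $r$. At $r_0=\inf\{r\colon\min B(r)\leq x\}$, the closed graph property gives $\min B(r_0)\leq x\leq\max B(r_0)$. Thus $x\in B(r_0)$, so $\log\eta$ lies below a line that touches it at $x$. The same is trivially true where $\eta(x)=\bar\eta$. Therefore $\eta$ is log-concave.

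\smallskip
\emph{The price of reflection.}
By scaling we may assume that $\bar\eta=1$. Suppose that $\kappa<1$. Since $\eta(0)\leq\kappa$, there is a $j>0$ with $\kappa<\eta(j)<1$. By log-concavity, $\eta$ is strictly increasing on $\{0<\eta<1\}$. We choose constants in the following order.
\begin{itemize}
\item Take $q>0$ with $\eta(j)+q<1$.
\item Take $\delta>0$ with $\eta(j+\delta)<\eta(j)+q(\eta(j)-\kappa)$.
\item Take $\varepsilon\in(0,j/2)$ so small that $\alpha:=\eta(j-2\varepsilon)$ exceeds $\kappa$ and
\begin{align}\label{eq: eps}
\delta\bigl(\alpha+q(\alpha-\kappa)-\eta(j+\delta)\bigr)>2\varepsilon .
\end{align}
\item Put $p=\eta(j-\varepsilon)-q\kappa>0$, and take $j'$ so large that $p\,\eta(j')+q\kappa>\alpha$.
\end{itemize}
Let $Z$ jump by $j'$ at rate $p$ and by $-j$ at rate $q$, and let $r=1-p-q>0$. After time $0$, a barrier policy acts only at the jumps of $Z$. So $V_{\xi^{(b)}}=v_b$ in the notation of \Cref{sect: barrier}, with $g(x)=x$, $\rho=p+q$ and $Pf(y)=pf(y+j')+qf(y-j)$.

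Suppose that $\xi^{(b)}$ is optimal from every $x$, and put $G=Pv_b-H$. Starting from $x$, one may move to any $y\in[0,x]$, wait for the first jump, and then use the barrier $b$. This earns $H(x)+G(y)$, whereas $v_b(x)=H(x)+G(\pi_b(x))$ by \eqref{eq: rec}. Hence
\begin{align}\label{eq: G}
G\text{ is non-decreasing on }[0,b],\qquad G\leq G(b)\text{ on }[b,\infty).
\end{align}
By \Cref{lemma: der}, the right derivative of $G$ is
\[
G'(y)=p\,u_b(y+j')+q\,u_b(y-j)-\eta(y).
\]
We have $u_b=\eta+G'$ on $[0,b)$ and $u_b=\eta$ on $[b,\infty)$, so $u_b\geq\eta$. Also $u_b\leq1$. Therefore
\[
\alpha-\eta(y)<G'(y)\leq\eta(j-\varepsilon)-\eta(y),\qquad0\leq y<j .
\]
Thus $G'>0$ on $[0,j-2\varepsilon]$ and $G'<0$ on $(j-\varepsilon,j)$, and \eqref{eq: G} forces $j-2\varepsilon\leq b\leq j-\varepsilon$. It follows that $u_b\geq\alpha$ on all of $[0,\infty)$. Consequently $G'(y)\geq\alpha+q(\alpha-\kappa)-\eta(y)$ for $y\geq j$. Since $G'\geq-1$ on $[b,j]$, inequality \eqref{eq: eps} gives $G(j+\delta)>G(b)$. This contradicts \eqref{eq: G}, and the proof of \Cref{theorem1} is complete.\qed

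\section{Proof of \Cref{theorem2}}\label{sect: proof2}
Put $a=\sigma^2/2$, so that $\bL f=af''+\mu f'-rf$. If $\bL u=0$, then $\Phi_u:=(au'+\mu u)/r$ satisfies $\Phi_u'=u$ and $\bL\Phi_u=0$. When $\mu>0$ and $\kappa<1$, let
\[
\chi(x)=\psi(x+x_0-\ell)/\psi(x_0).
\]
Then $\bL\chi=0$ and $\chi'>0$. By \eqref{eq: ell}, $\chi(0)=\kappa$ and $\chi(\ell)=1$. Moreover, $\chi''<0$ on $[0,\ell)$ and $\chi''\geq0$ on $[\ell,\infty)$.

\subsection{Proof of part (i)}
We find the lowest barrier by maximising a ratio, as in \cite{Alv00,Mat13}. The function $(\eta(x)-\kappa e^{\gamma_-x})/\psi(x)$ is non-positive near $0$, is positive for large $x$, and tends to $0$ at infinity. Let $A>0$ be its maximum and $b$ its smallest maximiser. Then $u=\kappa e^{\gamma_-x}+A\psi$ satisfies $u(0)=\kappa$, $u\geq\eta$, $u>\eta$ on $(0,b)$, and $u(b)=\eta(b)$. \Cref{lemma: ver} gives $V\leq\Phi_u$, and \eqref{eq: Ito} gives $V_{\xi^{(b)}}=\Phi_u$ on $[0,b]$. This proves the first assertion.

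Suppose that $b\geq\ell$. We claim that
\begin{align}\label{eq: slope}
\mu\,\eta'(b+)\leq r\,\eta(b).
\end{align}
This is trivial if $\mu\leq0$. If $\mu>0$, it suffices to show that $u''(b)\geq0$, because $\eta'(b+)\leq u'(b)$ and $\bL u=0$. There are two cases.
\begin{itemize}
\item If $\kappa\geq1$, write $u=Ae^{\gamma_+x}+(\kappa-A)e^{\gamma_-x}$. Since $u(b)\leq1\leq u(0)$, we must have $A<\kappa$. So $u$ is convex.
\item If $\kappa<1$, write $\chi=\kappa e^{\gamma_-x}+A_0\psi$. Since $u(b)\leq1\leq\chi(b)$, we have $A\leq A_0$. Then $u=(A/A_0)\chi+\kappa(1-A/A_0)e^{\gamma_-x}$, and both terms are convex on $[\ell,\infty)$.
\end{itemize}
This proves \eqref{eq: slope}, and it follows that $\mu\eta'\leq r\eta$ a.e.\ on $(b,\infty)$.

Let $v=\Phi_u$ on $[0,b]$, and continue $v$ by $v'=\eta$ on $[b,\infty)$. Then $v=V_{\xi^{(b)}}$, and $v'$ is Lipschitz. On $(b,\infty)$, the function $\bL v=a\eta'+(\mu\eta-rv)$ is a sum of two non-increasing functions. Its limit at $b$ is $a(\eta'(b+)-u'(b))\leq0$. By \Cref{lemma: ver}, $v=V$.\qed

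\subsection{Proof of part (ii)}
We first construct a policy with a given action region. Let $b=\min\cA$. The bounded components of $[b,\infty)\setminus\cA$ will be called \emph{gaps}.

\begin{lemma}\label{lemma: policy}
For every $x\geq0$ there is a $\xi\in\bA$ such that, a.s., $X_t\notin\cA$ for a.e.\ $t$ and $\int e^{-rt}\mathbf 1_{\cA^c}(X_t)\circ d\xi_t=0$.
\end{lemma}

\begin{proof}
If $x\leq b$, use $\xi^{(b)}$. If $x$ lies in a gap $(\theta,\lambda)$, reflect at $\lambda$ until $X$ reaches $\theta\in\cA$. So we may assume that $x\in\cA$. Enumerate the gaps in $[b,x]$ as $(\theta_i,\lambda_i)$, and let $B_t=\mu t+\sigma W_t$.

For a finite stopping time $s$, let $T_i(s)$ be the first $t\geq s$ at which $\max_{[s,t]}B-B_t=\lambda_i-\theta_i$. Then $T_i(s)$ is non-decreasing in $s$. The mean $m_i$ of $T_i(s)-s$ does not depend on $s$, and $m_i\leq C(\lambda_i-\theta_i)^2$. Hence $\sum m_i<\infty$.

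Let $\xi^n$ visit the first $n$ gaps in descending order. It jumps to $\lambda_i$ at a time $s_i^n$, reflects there until time $T_i(s_i^n)$, and then jumps to the next of these gaps. Let $T^n$ be the time at which it finishes. Inserting a further gap can only delay these times, so $s_i^n\uparrow s_i$ and $T^n\uparrow T$, with $\E T=\sum m_i$. Put $t_i=T_i(s_i)$. Then $\lim_nT_i(s_i^n)\leq t_i$, and the two sides have the same mean, so they agree a.s. Thus the intervals $(s_i,t_i)$ are disjoint subsets of $[0,T]$, with higher gaps coming first. Their total length has mean $\E T$, so they cover almost all of $[0,T]$.

On $(s_i,t_i)$, the control $\xi^n_t$ converges to $x-\lambda_i+\max_{[s_i,t]}B$. This limit is non-decreasing on the union of the intervals. Let $\xi$ be its right-continuous extension to $[0,T)$, which is adapted because the filtration is right-continuous. At time $T$, move to $b$ and use the barrier $b$ from then on. The resulting policy is admissible, since $\xi_t\leq x+B_t$ for $t\leq T$.

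During $(s_i,t_i)$, the process $X$ is a Brownian motion with drift in $(\theta_i,\lambda_i]$, reflected at $\lambda_i\in\cA$. So $X_t\notin\cA$ for a.e.\ $t$. Consider any time $t\leq T$ outside these intervals. For each $i$, either $t\leq s_i$ and $X_t\geq\lambda_i$, or $t\geq t_i$ and $X_{t-}\leq\theta_i$. So $[X_t,X_{t-}]\subset[b,x]$ meets no gap. Hence control is exerted only in $\cA$.
\end{proof}

The yield will be a small perturbation of $\chi$. For a bounded Borel function $f$, let $\cK f$ be the $C^1$ solution of $\bL w=f$ (a.e.) with $w'$ locally Lipschitz and $w(0)=w'(0)=0$. Call a pair $(f,k)$ of bounded non-negative functions on $[0,\infty)$ \emph{compatible} if
\[
f=0\text{ off }\cA,\qquad k=0\text{ on }\cA,\qquad(\cK f)'+k\in C^\infty .
\]

\emph{Step 1: A compatible pair.}
Choose bounded smooth functions $f_0,k_0\geq0$ such that $f_0>0$ exactly on the interior of $\cA$ and $k_0>0$ exactly off $\cA$. This pair is compatible.

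Let $\theta\in\Theta$, with $\delta$ as in the definition of a repelling boundary. Take a smooth $\varphi\geq0$, supported in $(\theta-\delta,\theta+\delta)$, with $\varphi(\theta)>0$. Put $f_\theta=\varphi\mathbf 1_{[0,\theta]}$ and $\omega=\cK(\varphi-f_\theta)$. Then $\omega$ vanishes on $[0,\theta]$ and is smooth on $(\theta,\infty)$, and $\omega''(\theta+)=\varphi(\theta)/a>0$. So $\omega'\geq0$ in a neighbourhood of $\theta$ contained in $(\theta-\delta,\theta+\delta)$. Let $\beta\geq0$ be smooth, supported in that neighbourhood and equal to $1$ near $\theta$. Put $k_\theta=\beta\omega'$. Then
\[
(\cK f_\theta)'+k_\theta=(\cK\varphi)'-(1-\beta)\omega'
\]
is smooth, so $(f_\theta,k_\theta)$ is compatible.

The set $\Theta$ is countable. Let $(f,k)=(f_0,k_0)+\sum_{\theta\in\Theta}\varepsilon_\theta(f_\theta,k_\theta)$. Choose the weights $\varepsilon_\theta>0$ so small that this series converges uniformly, and the series for $(\cK f)'+k$ converges with all derivatives on compact sets. Then $(f,k)$ is compatible, $f>0$ on the interior of $\cA$, and $k>0$ off $\cA$. The function $f$ jumps at each point of $\Theta$ and is continuous elsewhere.

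\smallskip
\emph{Step 2: The perturbation.}
Increase $c$ slightly, so that $c<\ell$ is an interior point of $\cA$. Choose $c'\in(c,\ell)$ with $c'-c\leq\mu/r$. For $\varepsilon>0$, put
\[
v_0=\Phi_\chi-\varepsilon\,\cK f,\qquad\eta_0=v_0'-\varepsilon k=\chi-\varepsilon\bigl((\cK f)'+k\bigr).
\]
Then $\bL v_0=-\varepsilon f$, $v_0'=\chi$ on $[0,b]$, and $\eta_0(b)=\chi(b)>0$. The function $\eta_0$ is smooth. Since $c'<\ell$, we can fix $\varepsilon$ so small that $\eta_0<1$, $\eta_0'>0$ and $\eta_0''<0$ on $[0,c']$.

\smallskip
\emph{Step 3: The two ends.}
Let $k_1$ be smooth, convex and non-increasing, with $k_1(b/2)\geq1$ and $k_1=0$ on $[b,\infty)$. Let $\beta_1$ be smooth and non-increasing on $[c,\infty)$, equal to $1$ near $c$ and to $0$ on $[c',\infty)$. Define continuous functions $\eta$ and $v$ by
\begin{align*}
\eta&=(\eta_0-k_1)^+,& v&=v_0&&\text{on }[0,c],\\
\eta'&=\beta_1\eta_0',& v'&=\eta&&\text{on }[c,\infty).
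\end{align*}
Then $\eta$ is a concave yield with $x^\ast\in(b/2,b)$, and it is smooth on $(x^\ast,\infty)$. On $[c,c']$, the difference $d=\eta_0-\eta$ is non-negative and non-decreasing. As $r(c'-c)\leq\mu$, it follows that
\[
\bL v(x)=\bL v_0(x)-a\,d'(x)-\mu\,d(x)+r\int_c^xd(y)\,dy\leq\bL v_0(x)<0,\qquad x\in[c,c'] .
\]
On $[c',\infty)$, the function $\bL v=\mu\eta(c')-rv$ is decreasing, so it stays negative.

\smallskip
\emph{Step 4: Verification.}
We have shown that $v'$ is bounded and Lipschitz, with $v'(0)=\kappa$. On $(0,\infty)$ we have $v'\geq\eta$, with equality exactly on $\cA$. Also $\bL v\leq0$, with equality off $\cA$ and strict inequality on the interior of $\cA$. By \eqref{eq: Ito} and \eqref{eq: Zbar}, every $\xi\in\bA$ satisfies
\[
v(x)-V_\xi(x)=\E\int_0^\infty e^{-rt}(-\bL v)(X_t)\,dt+\E\int_{[0,\infty)}e^{-rt}(v'-\eta)(X_t)\circ d\xi_t .
\]
Both terms are non-negative, and both vanish for the policy in \Cref{lemma: policy}. Hence $V=v$, that policy is optimal, and both terms vanish for every optimal policy. Finally, all repelling boundaries lie in $(0,c)$, where $aV''=rV-\mu V'-\varepsilon f$. So $V''$ has the same discontinuities there as $f$. This completes the proof of \Cref{theorem2}.\qed

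\begin{remark}
For $\kappa=0$, Jonsson \cite[Remark 2]{Jon23} reports finding no concave yield for which the smooth fit equation $\eta\psi'=\eta'\psi$ has more than three roots. There can be uncountably many. Let $k\geq0$ be smooth and vanish exactly on a given compact subset of $(0,x_0)$. For small $\varepsilon$, modify $\chi-\varepsilon k$ at the two ends as in Step 3. This gives a concave yield for which $\eta/\psi$ is maximal at every point of the given set.
\end{remark}

\begin{remark}
The expression \eqref{eq: Ferrari} is $\bL\eta$, and it does not involve $\kappa$. For the yields constructed above, it is positive somewhere in each gap, namely where $V'-\eta$ is largest. It is negative somewhere in each band, because there $\bL\eta=(\bL V)'$ and $\bL V$ falls from $0$ at the left endpoint. So \eqref{eq: Ferrari} may change sign infinitely often. By \Cref{theorem1}, a barrier is nevertheless optimal for each of these yields once $\kappa$ is raised to $\bar\eta$.
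\end{remark}

\section{Final remarks on the anomaly}\label{sect: discussion}
\Cref{lemma: der} explains why the price of reflection matters. A marginal unit left in the reservoir is eventually used in one of two ways. Either it is withdrawn later and earns $\eta$, or the level first reaches the floor and the unit replaces one that the reflection would have supplied, saving $\kappa$. If $\kappa\geq\bar\eta$, the second outcome is at least as good as any sale. Being nearer the floor is then only a further reason to wait, and this is what \Cref{lemma: coupling} expresses.

If $\kappa<\bar\eta$, the second outcome can be a loss. A manager who is content to wait at a high level may then prefer to sell after the level has fallen, before the unit is wasted. This is the switch that Jonsson \cite{Jon23} interprets as a retreat from a risky strategy to a safer one. Our results identify the risk in question: stored water may end up displacing water that the floor supplies below its value. For the groundwater yield $(1-1/x)^+$, a barrier is optimal for all integrable L\'evy inflows and all discount rates exactly when $\kappa\geq1$.

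When reflection is free, $\ell=x_0$, which is the optimal barrier in the classical Brownian dividend problem with ruin at the origin \cite{SLG84}. For the parameters used in \cite{Jon23}, $x_0\approx14.9$. The three thresholds found there, about $4.18$, $4.85$ and $7.95$, all lie in the range covered by \Cref{theorem2}\,(ii).

We close with the limits of these results. The necessity in \Cref{theorem1} refers to the whole class of inflows. For one given inflow a barrier may be optimal without \eqref{eq: condition}, as \Cref{theorem2}\,(i) shows. The coupling in \Cref{lemma: coupling} needs two reservoirs driven by the same noise never to move apart, so it does not cover state-dependent volatility. Finally, \Cref{theorem2} does not classify the action regions whose lowest barrier is below $\ell$ and whose gaps reach $\ell$ or beyond.

\begin{thebibliography}{99}

\bibitem{Alv00}
L.~H.~R. Alvarez.
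Singular stochastic control in the presence of a state-dependent yield structure.
\emph{Stochastic Processes and their Applications}, 86:323--343, 2000.

\bibitem{CI17}
S.~Christensen and A.~Irle.
A general method for finding the optimal threshold in discrete time.
arXiv:1710.08250, 2017.

\bibitem{Fer19}
G.~Ferrari.
On a class of singular stochastic control problems for reflected diffusions.
\emph{Journal of Mathematical Analysis and Applications}, 473:952--979, 2019.

\bibitem{HLY14}
S.-R. Hsiau, Y.-S. Lin and Y.-C. Yao.
Logconcave reward functions and optimal stopping rules of threshold form.
\emph{Electronic Journal of Probability}, 19, 2014.

\bibitem{JJZ08}
A.~Jack, T.~C. Johnson and M.~Zervos.
A singular control model with application to the goodwill problem.
\emph{Stochastic Processes and their Applications}, 118:2098--2124, 2008.

\bibitem{Jon23}
A.~Jonsson.
On optimal control of reflected diffusions.
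arXiv:2311.03241, 2023.

\bibitem{KS85}
I.~Karatzas and S.~E. Shreve.
Connections between optimal stopping and singular stochastic control II. Reflected follower problems.
\emph{SIAM Journal on Control and Optimization}, 23:433--451, 1985.

\bibitem{KLRS07}
{\L}.~Kruk, J.~Lehoczky, K.~Ramanan and S.~Shreve.
An explicit formula for the Skorokhod map on $[0,a]$.
\emph{The Annals of Probability}, 35:1740--1768, 2007.

\bibitem{LY19}
Y.-S. Lin and Y.-C. Yao.
One-sided solutions for optimal stopping problems with logconcave reward functions.
arXiv:1710.04339, 2017.

\bibitem{LLS03}
J.~Liu, B.~Logan, E.~Shepp, L.~A. Shepp, N.~Zeitouni and O.~Zeitouni.
Optimal pumping may be anomalous.
Manuscript, 2003, as described in \cite{Jon23}.

\bibitem{Loe08}
R.~L. Loeffen.
On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes.
\emph{The Annals of Applied Probability}, 18:1669--1680, 2008.

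\bibitem{Mat13}
P.~Matom\"aki.
Optimal stopping and control near boundaries.
arXiv:1308.2478, 2013.

\bibitem{MMO26}
E.~Mordecki, N.~Muler and F.~Oli\'u.
Singular control with state-dependent costs for L\'evy processes.
arXiv:2605.15993, 2026.

\bibitem{Nob21}
K.~Noba.
On the optimality of double barrier strategies for L\'evy processes.
\emph{Stochastic Processes and their Applications}, 131:73--102, 2021.

\bibitem{Pro05}
P.~E. Protter.
\emph{Stochastic Integration and Differential Equations}.
Springer, 2005.

\bibitem{Saa26}
H.~Saarinen.
Barrier strategies in discounted and ergodic singular control problems.
arXiv:2612.36739, 2026.

\bibitem{SLG84}
S.~E. Shreve, J.~P. Lehoczky and D.~P. Gaver.
Optimal consumption for general diffusions with absorbing and reflecting barriers.
\emph{SIAM Journal on Control and Optimization}, 22:55--75, 1984.

\bibitem{Zei04}
N.~Zeitouni.
Optimal extraction from a renewable groundwater aquifer with stochastic recharge.
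\emph{Water Resources Research}, 40, 2004. doi:10.1029/2003WR002162.

\end{thebibliography}
\end{document}
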